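# Abstention Makes Majority Cycles Weak: Distortion with Any Number of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghodsi, Latifian and Seddighin showed that under Kirchgässner's model of abstention, the metric distortion of the expected winner of a two-candidate election falls from 3 to about 1.522. They asked what happens with more candidates, where majority rule can cycle. We apply their model to every pairwise contest, in an arbitrary metric space with any number of candidates, and study the expected tallies.

We prove that abstention makes majority rule nearly transitive: every cycle contains a contest whose margin is less than $1/7$ of the electorate. Without abstention, all margins in a cycle can be arbitrarily close to 1. As a consequence, Minimax, Ranked Pairs and Schulze have distortion at most 1.85. Without abstention, the last two have distortion $\Theta(\sqrt m)$ for $m$ candidates. We also show that Copeland has distortion at most 1.7, and that no deterministic rule that sees only the winners of the contests can beat 1.619. Finally, for the generalized model with participation parameter $\beta\to0$, we show that the worst-case distortion of the first three rules is $\Theta(1/(\beta\log(1/\beta)))$.

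## 1 Introduction

In the spatial theory of voting, voters and candidates are points of a metric space, and a voter's cost for a candidate is their distance. A voting rule does not see these costs. Its *distortion* is the worst-case ratio between the social cost of its winner and that of the best candidate. When every voter submits a ranking, the best deterministic distortion is 3 [2, 10].

Ghodsi, Latifian and Seddighin [9] observed that the lower bound of 3 depends on nearly indifferent voters turning out. They adopted the model of Kirchgässner [16], in which a voter at distances $x$ and $y$ from two candidates votes with probability $|x-y|/(x+y)$. In this model, the candidate with more expected votes has distortion at most
$$D^*=\frac{5+4\sqrt2}{7}\approx1.522 .$$

With more candidates, a new obstacle appears. Place $m$ candidates at mutual distance 1. Take $m$ voters whose distance vectors are the cyclic shifts of $(1,2^{1/m},\dots,2^{(m-1)/m})$. If everybody votes, each candidate loses to a neighbor by $m-1$ votes to 1. Long, nearly unanimous cycles of this kind are what make the distortion of Ranked Pairs and Schulze grow with $m$ [11, 15].

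In this example, however, the $m-1$ voters in each majority barely distinguish the two candidates, while the dissenter sees a factor of almost 2. With abstention and large $m$, the two sides expect about 0.35 and 0.33 votes, so the landslide disappears. This suggests the following question.

> Does abstention weaken every majority cycle, in every metric space, enough to give the classical voting rules low distortion?

### 1.1 Abstention and Cycles

Majority rule is known to be unstable in multidimensional spaces [19]. Classical limits on this instability depend on the dimension [13], or on a concavity assumption about the distribution of voters [3]. Other work obtains stability from voter behavior. Examples are concave turnout functions [14], the exclusion of proposals too close to the status quo [6], and non-ordered preferences [5].

Filtser and Filtser [7] show that a relaxed Condorcet winner exists in every metric space if it is given a constant multiplicative advantage in distance. Our setting treats the two sides of a contest symmetrically. Our bounds apply to every cycle and assume nothing about the dimension or the distribution of voters.

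### 1.2 Our Work

We hold a two-candidate election of [9] for every pair of candidates and apply a voting rule to the expected results. For Kirchgässner's model, which is the case $\beta=1$ of [9], we obtain the following bounds for every metric space and every $m$.

| | Everybody votes | With abstention |
|---|---|---|
| Smallest margin on a cycle | can be $1-2/m$ | below $1/7$ |
| Distortion of Ranked Pairs and Schulze | $\Theta(\sqrt m)$ [15] | at most 1.85 |
| Distortion of Copeland | 5 [2] | at most 1.7 |
| Distortion of the bipartisan lottery | 4 [8] | at most 1.612 |

The first bound comes from an approximate potential. Order the candidates by the average *square root* of their distances to the voters. Then every contest with margin at least $1/7$ agrees with this order (Theorem 3.1). The bound of 1.85 follows, and it also holds for Minimax.

The Copeland bound is nearly optimal. Already for three candidates on a line, a deterministic rule that sees only who wins each contest has distortion above 1.619 (Theorem 4.4). The upper bound also holds for the expected distortion with the votes actually cast, up to an error that vanishes when the number of voters is much larger than $\log m$ (Theorem 5.1).

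The phenomenon extends beyond $\beta=1$. If each voter has her own parameter in $[1/2,1]$, then Minimax, Ranked Pairs and Schulze have distortion at most 2.7. For every common parameter $\beta\in(0,1]$, their distortion is bounded independently of $m$, and we find its exact order as $\beta\to0$ (Theorem 3.5).

We do not claim that the constants $1/7$, 1.85 and 1.7 are tight.

### 1.3 Related Work

Two papers are closest to ours. Abramowitz, Anshelevich and Zhu [1] let the rule see preference strengths. With every voter's exact distance ratios, they obtain distortion $\sqrt2$ for two candidates and 2 in general. Goyal and Sarmasarkar [12] study probabilistic voting. The expected margins in Kirchgässner's model equal those of their Bradley–Terry model with exponent 1, a boundary case to which, they note, their calculations extend.

Both papers pass from two candidates to many through the uncovered set, by squaring the two-candidate bound. In our setting this gives $(D^*)^2\approx2.318$ for Copeland, which is the best earlier bound we know. Like them, we prove an inequality for a single voter and then average it. The improvement comes from treating two contests jointly. Neither paper bounds the strength of cycles or analyzes Ranked Pairs or Schulze, as far as we know.

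For comparison, when everybody votes, the best distortion of deterministic rules based on pairwise margins lies between 3.1828 and $1+2\sqrt2$ [18]. Even randomized rules with full rankings cannot beat 2.112 [4].

## 2 Preliminaries

An election consists of:

- a set of $n$ voters;
- a set of $m\ge2$ candidates;
- a metric space containing both, in which the candidates occupy distinct points.

We write $d_{i,a}$ for the distance from voter $i$ to candidate $a$. The triangle inequality gives
$$|d_{i,a}-d_{i,b}|\le d(a,b)\le d_{i,a}+d_{i,b}.\tag{1}$$
Conversely, a metric on the candidates and voter distances satisfying (1) extend to an election by taking shortest paths.

**Definition 2.1.** The social cost of $a$ is $\mathbf{sc}(a)=\frac1n\sum_i d_{i,a}$. The distortion of $a$ is $D(a)=\mathbf{sc}(a)/\min_b\mathbf{sc}(b)$.

We assume that the minimum is positive. Otherwise one candidate wins all of its contests unanimously, and all our rules elect it.

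### 2.1 Voting Behavior of Individuals

Let
$$g(x,y)=\frac{x-y}{x+y}.$$
In the contest between $a$ and $b$, voter $i$ votes for the closer candidate with probability $|g(d_{i,a},d_{i,b})|^\beta$ and abstains otherwise. Here $\beta\in(0,1]$ is the participation parameter of [9]. **Unless stated otherwise, $\beta=1$.**

The *margin* $M(a,b)$ is the expected number of votes for $a$ minus the expected number for $b$, divided by $n$. We set $M(a,a)=0$. For $\beta=1$,
$$M(a,b)=\frac1n\sum_i g(d_{i,b},d_{i,a}).$$
We say that $a$ *beats* $b$ if $M(a,b)>0$. The *strength* of a directed path or cycle of candidates is the smallest margin along it.

### 2.2 Expected Winner and Expected Distortion

We consider the following rules, with ties broken arbitrarily.

- **Minimax** elects a candidate $a$ minimizing $\max_b M(b,a)$.
- **Ranked Pairs** inserts the ordered pairs as edges in decreasing order of margin, skipping any edge that would close a cycle. It elects the source.
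- **Schulze** elects a candidate $a$ such that, for every $b$, the strongest path from $a$ to $b$ is at least as strong as the strongest path back.
- **Copeland** elects a candidate who wins the most contests, with a tied contest counting one half.
- The **bipartisan lottery** [17] draws the winner from a distribution $\pi$ with $\sum_a\pi_a\operatorname{sgn}M(a,b)\ge0$ for all $b$. Such a $\pi$ exists by the minimax theorem. Its distortion is $\sum_a\pi_aD(a)$.

Following [9], we evaluate rules in two ways. In Sections 3 and 4 the rule is applied to the margins $M$, and we call its output the *expected winner*. In Section 5 it is applied to the votes actually cast, and we bound the *expected distortion*.

A candidate $a$ is *uncovered* if, for every other candidate $o$, either $M(a,o)\ge0$ or some $c$ satisfies $M(a,c)\ge0$ and $M(c,o)\ge0$. The next facts are standard; see [2, 15, 17].

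**Observation 2.2.**

1. If $a$ is elected by Minimax, Ranked Pairs or Schulze, and $b$ beats $a$, then some cycle has strength at least $M(b,a)$.
2. Copeland winners are uncovered, and so is every candidate in the support of a bipartisan lottery.

*Proof.* For Ranked Pairs and Schulze, the definitions give a path from $a$ to $b$ of strength at least $M(b,a)$. The edge $(b,a)$ closes it. For Minimax, every candidate loses some contest by at least $M(b,a)$, and following these defeats produces a cycle.

For the second part, suppose that $o$ shows that $a$ is not uncovered. Then $\operatorname{sgn}M(o,c)\ge\operatorname{sgn}M(a,c)$ for all $c$, strictly for $c=a$. So $o$ has a higher Copeland score than $a$. If $\pi_a>0$, then $\sum_c\pi_c\operatorname{sgn}M(a,c)=0$, because these sums are all nonpositive and their $\pi$-average is zero. The same sum for $o$ is then positive, contrary to the definition of $\pi$. ∎

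## 3 Strength of Majority Cycles

For a candidate $a$, let
$$\Phi(a)=\frac1n\sum_i\sqrt{d_{i,a}}.$$
The main results of this section are Theorems 3.1 and 3.2.

**Theorem 3.1.** *Let $\beta=1$. For any two distinct candidates,*
$$\left|M(a,b)-\frac{21}{20}\cdot\frac{\Phi(b)-\Phi(a)}{\sqrt{d(a,b)}}\right|<\frac17.$$
*In particular, every cycle has strength less than $1/7$, and a candidate minimizing $\Phi$ loses no contest by $1/7$ or more. If instead each voter has her own parameter $\beta_i\in[1/2,1]$, the same statements hold with $6/5$ and $3/10$ in place of $21/20$ and $1/7$.*

**Theorem 3.2.** *For $\beta=1$, the expected winners of Minimax, Ranked Pairs and Schulze have distortion at most 1.85. With individual parameters $\beta_i\in[1/2,1]$, they have distortion at most 2.7.*

The idea is that (1) confines a voter's two distances to a strip. On this strip, her turnout is close to a fixed multiple of a difference of square roots. Lemma 3.3 makes this precise, and Lemma 3.4 turns a small margin of defeat into low distortion. We defer both proofs to Section 3.2.

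**Lemma 3.3.** *Let $x\ge y\ge0$ and $x-y\le1\le x+y$. Put $p=g(x,y)$ and $\Delta=\sqrt x-\sqrt y$. Then $|p-1.05\Delta|<1/7$. Moreover, $|p^\beta-1.2\Delta|<3/10$ for every $\beta\in[1/2,1]$.*

**Lemma 3.4.** *For distinct candidates $a,o$ and each row of the table,*
$$\mathbf{sc}(a)-\lambda\,\mathbf{sc}(o)\le\mu\,d(a,o)\,\bigl(M(o,a)-\theta\bigr).$$

| Participation | $\theta$ | $\lambda$ | $\mu$ |
|---|---|---|---|
| $\beta=1$ | $0$ | 1.523 | 1.523 |
| $\beta=1$ | $1/7$ | 1.85 | 1.61875 |
| $\beta_i\in[1/2,1]$ | $3/10$ | 2.7 | 1.6 |

The first row is the two-candidate bound of [9], rounded up.

*Proof of Theorem 3.1.* Scale the metric so that $d(a,b)=1$. A voter's contribution to $M(a,b)$ and her contribution to $\Phi(b)-\Phi(a)$ both change sign when her two distances are exchanged. So Lemma 3.3 applies to every voter, and averaging gives the displayed inequality.

Hence $\Phi(a)\ge\Phi(b)$ implies $M(a,b)<1/7$. Every cycle has an edge $(a,b)$ with $\Phi(a)\ge\Phi(b)$. The argument for individual parameters is the same. ∎

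*Proof of Theorem 3.2.* Let $a$ be the winner and let $o\ne a$ be optimal. By Observation 2.2 and Theorem 3.1, $M(o,a)$ is less than $1/7$, or less than $3/10$ with individual parameters. Apply the second or third row of Lemma 3.4. ∎

**Example 1.** Cycles do not vanish completely. Take three candidates at mutual distance 1, and three voters whose distance vectors are the cyclic shifts of $(\frac15,\frac45,\frac65)$. This election has a cycle of strength $\frac13\left(\frac35+\frac15-\frac57\right)=\frac1{35}$.

### 3.1 A Tight Bound for Small $\beta$

As $\beta\to0$, every voter with a strict preference turns out, so the bounds must deteriorate. The next theorem gives the rate.

**Theorem 3.5.** *Let all voters have parameter $\beta\in(0,1]$. Put $\alpha=\min\{\beta,1/2\}$ and $\gamma=\alpha^\alpha(1-\alpha)^{1-\alpha}<1$. Every cycle has strength at most $\gamma$, and the expected winners of Minimax, Ranked Pairs and Schulze have distortion at most $1+4/(1-\gamma)$.*

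*As $\beta\to0$, the supremum of the cycle strength over all elections is $1-\Theta(\beta\log(1/\beta))$, and the worst-case distortion of each of these rules is $\Theta\bigl(1/(\beta\log(1/\beta))\bigr)$.*

*Proof. Upper bounds.* Every cycle has an edge $(a,b)$ with $\mathbf{sc}(a)\ge\mathbf{sc}(b)$. Scale so that $d(a,b)=1$, and let $u=d_{i,b}-d_{i,a}\in[-1,1]$. Voter $i$'s expected net vote for $a$ is at most $\max\{u,0\}^\alpha$. By the weighted AM–GM inequality, this is at most $\gamma(1+u)$. Averaging gives $M(a,b)\le\gamma$.

By Observation 2.2, the winner $a$ therefore satisfies $M(o,a)\le\gamma$ for every $o\neq a$. Scale so that $d(a,o)=1$, and consider a voter at distance $z$ from $o$. If she weakly prefers $o$, her expected net vote for $o$ is at least $1-2z$. Otherwise $z>1/2$. In both cases her expected net vote is at least $1-4z$. Hence $\mathbf{sc}(o)\ge(1-\gamma)/4$, while $\mathbf{sc}(a)\le\mathbf{sc}(o)+1$. Finally, $1-\gamma\sim\beta\ln(1/\beta)$ as $\beta\to0$.

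*Lower bounds.* We adapt the chain constructions of [11, 15]. For small $\beta$, set
$$k=\lceil1/\beta\rceil,\qquad N=\left\lfloor\frac1{3\beta\ln(1/\beta)}\right\rfloor,\qquad T=2kN.$$
The candidates are $c_0,\dots,c_T$, with $d(c_i,c_j)=1+|i-j|/(2k)$ for $i\ne j$. There are $kN$ voters:

- For each $\ell\in\{0,\dots,k-1\}$, there are $N-1$ *home* voters at distance $1+\frac j{2k}+\frac{(\ell-j)\bmod k}{k}$ from $c_j$.
- There are $k$ *remote* voters at distance $1+N-\frac j{2k}$ from $c_j$.

These distances satisfy (1) and are at most $N+2$.

All but a fraction of at most $1/k$ of the voters are closer to $c_{j+1}$ than to $c_j$, by exactly $1/(2k)$. Each of them turns out with probability at least $(4k(N+2))^{-\beta}$. For small $\beta$, this gives
$$M(c_{j+1},c_j)\ge1-\frac2k-\beta\ln\bigl(4k(N+2)\bigr)>1-\frac1N.$$
On the other hand, $M(c_i,c_j)\le1-1/N$ whenever $i<j$, because the remote voters prefer $c_j$.

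So every edge of margin above $1-1/N$ points to a lower index, and these edges include the path $c_T,c_{T-1},\dots,c_0$. All three rules therefore elect $c_T$. Since $\mathbf{sc}(c_T)\ge N$ and $\mathbf{sc}(c_0)\le3$, their distortion is at least $N/3$.

Each home voter votes for $c_0$ against $c_T$ with probability at least $(N-1)/(N+3)$. Hence $M(c_0,c_T)\ge1-6/N$, which closes a cycle of strength at least $1-6/N$. ∎

### 3.2 Inequalities for One Contest

*Proof of Lemma 3.3.* We have $\Delta^2\le x-y\le1$, and we may assume $\Delta>0$. Put $S=\sqrt x+\sqrt y$. Then $p=2\Delta S/(\Delta^2+S^2)$, which is decreasing in $S$ for $S\ge\Delta$. The hypotheses say that $\sqrt{2-\Delta^2}\le S\le1/\Delta$. Therefore
$$\frac{2\Delta^2}{1+\Delta^4}\le p\le\Delta\sqrt{2-\Delta^2}.$$

By AM–GM, $\sqrt{2-\Delta^2}\le(2-\Delta^2+1.69)/2.6$. So
$$p-1.05\Delta\le\frac{0.96\Delta-\Delta^3}{2.6}<0.14,$$
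where the maximum of the middle expression is at $\Delta^2=0.32$.

For the other direction, we use three ranges.

- If $\Delta\le2/5$, then $p\ge2\Delta^2/1.0256$. So $1.05\Delta-p\le1.05^2\cdot1.0256/8<0.142$.
- If $2/5\le\Delta\le1/2$, then $p\ge\frac{32}{17}\Delta^2$. So $1.05\Delta-p<0.12$.
- If $\Delta\ge1/2$, then $p\ge\frac{16}{17}\Delta$, because the concave function $17\Delta-8-8\Delta^4$ is nonnegative at $1/2$ and at $1$. So $1.05\Delta-p<0.11$.

All these bounds are below $1/7$.

For the second claim, note that $p\le p^\beta\le\sqrt p\le2^{1/4}\sqrt\Delta$. Hence $p^\beta-1.2\Delta\le\sqrt2/4.8<0.3$. For $\Delta\le1/2$ we have $1.2\Delta-p^\beta\le1.2\Delta-\frac{32}{17}\Delta^2<0.2$. For $\Delta\ge1/2$ we have $1.2\Delta-p^\beta\le1.2-\frac{16}{17}<0.26$. ∎

*Proof of Lemma 3.4.* Scale so that $d(a,o)=1$. Consider a voter at distances $x$ from $a$ and $z$ from $o$, and let $\nu$ be her expected net vote for $o$. Put $u=|x-z|\le1$ and $v=x+z\ge1$. It suffices to show that
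$$E=\lambda z-x+\mu(\nu-\theta)\ge0.$$

If $x\ge z$, then $\nu\ge u/v$, so
$$E\ge\frac{\lambda-1}2v-\frac{\lambda+1}2u+\frac{\mu u}v-\mu\theta.$$
The right side is affine in $u$. At $u=0$ it is at least $\frac{\lambda-1}2-\mu\theta>0$. At $u=1$ it is at least $\sqrt{2\mu(\lambda-1)}-\left(\frac{\lambda+1}2+\mu\theta\right)$. In the three rows, this exceeds $1.262-1.2615$, $1.658-1.65625$ and $2.332-2.33$, respectively.

Now let $x\le z$. In the first two rows, $\nu\ge x-z$ and $\lambda-\mu=\mu\theta\le\mu-1$. Hence
$$E\ge(\lambda-\mu)z+(\mu-1)x-\mu\theta\ge\mu\theta(v-1)\ge0.$$
In the third row, $\nu\ge-\sqrt u$, so $E\ge0.37+1.85u-1.6\sqrt u>0$. ∎

## 4 Distortion of Uncovered Candidates

From now on, $\beta=1$. The main result of this section is Theorem 4.1.

**Theorem 4.1.** *For $\beta=1$, every uncovered candidate has distortion at most 1.7. In particular, this holds for the expected winner of Copeland.*

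Suppose that $a$ does not lose to $c$, and $c$ does not lose to $o$. Applying the two-candidate bound twice ignores the fact that the same voters decide both contests. Instead, we weight the two contests according to the shape of the triangle $a,c,o$. The required inequality is the following lemma, whose proof we defer to Section 4.2.

**Lemma 4.2.** *Let $L,R>0$ and $x,y,z\ge0$ satisfy $|1-L|\le R\le1+L$ and*
$$|x-z|\le1\le x+z,\qquad|x-y|\le L\le x+y,\qquad|y-z|\le R\le y+z.$$
*Put*
$$\varepsilon=\min\{L,1\},\qquad w=\tfrac72(3+R-2\varepsilon),\qquad P=17-(1-\varepsilon)w,\qquad Q=(1+\varepsilon)w.$$
*Then $P,Q>0$ and*
$$H:=17z-10x+P\,g(x,y)+Q\,g(y,z)\ge0.$$

*Proof of Theorem 4.1.* Let $a$ be uncovered and let $o\neq a$ be optimal. If $M(a,o)\ge0$, then $D(a)\le1.523$ by Lemma 3.4. Otherwise, some third candidate $c$ has $M(a,c)\ge0$ and $M(c,o)\ge0$.

Scale so that $d(a,o)=1$. Apply Lemma 4.2 with $L=d(a,c)$, $R=d(c,o)$ and $(x,y,z)=(d_{i,a},d_{i,c},d_{i,o})$. The weights $P,Q$ do not depend on the voter, so averaging gives
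$$10\,\mathbf{sc}(a)\le17\,\mathbf{sc}(o)+P\,M(c,a)+Q\,M(o,c).\tag{2}$$
The last two terms are nonpositive. ∎

The next corollary is the analogue of the bound 4 of Frank and Lederer [8].

**Corollary 4.3.** *For $\beta=1$, the bipartisan lottery has distortion at most 1.612.*

*Proof.* Let $o$ be optimal. By the definition of $\pi$, the candidates that $o$ beats have total probability at most $1/2$. Those in the support are uncovered, so they have distortion at most 1.7. All candidates that $o$ does not beat have distortion at most 1.523. Finally, $(1.7+1.523)/2<1.612$. ∎

### 4.1 An Almost Tight Lower Bound

**Theorem 4.4.** *Let $\beta=1$. Already for three candidates on a line:*

1. *every deterministic rule that sees only the signs of the margins has distortion greater than 1.619;*
2. *every deterministic rule that sees only the margins has distortion greater than 1.527, which exceeds $D^*$.*

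*Proof.* For the first part, place $a,c,o$ at $0,40,100$. Place 325 voters at 0, 267 voters at 49, and 1000 voters at 162. Then
$$
\begin{aligned}
nM(a,c)&=325-267\cdot\tfrac{20}{29}-1000\cdot\tfrac{10}{71}>0,\\
nM(c,o)&=325\cdot\tfrac37+267\cdot\tfrac7{10}-1000\cdot\tfrac{15}{46}>0,\\
nM(o,a)&=1000\cdot\tfrac{25}{56}-325-267\cdot\tfrac1{50}>0.
\end{aligned}
$$
Rotating the names of the candidates leaves the signs unchanged. So for one of the three namings, the rule elects the candidate at 0. Its distortion is $175083/108117>1.619$.

For the second part, place $a,c,o$ at $0,2,3$. Place 271 voters at 0, 93 voters at 2, and 616 voters at 5. Then $nM(a,c)=nM(c,o)=nM(o,a)=24$, so rotating the names leaves the margins unchanged. The candidate at 0 has distortion $3266/2138>1.527$. ∎

Thus Copeland is within about 5% of the best deterministic rule that uses the same information. By Corollary 4.3, the bipartisan lottery is strictly better than all such rules.

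### 4.2 The Inequality for Two Contests

*Proof of Lemma 4.2.* Write $s=g(x,y)$, $t=g(y,z)$ and $B=(1+\varepsilon)t-(1-\varepsilon)s$. Then
$$H=17z-10x+17s+wB.$$
If $\varepsilon<1$, then $1-\varepsilon\le R\le1+\varepsilon$, so
$$14-10.5\varepsilon\le w\le14.\tag{3}$$
Also, $Q-7(1+R)=\frac72(1-\varepsilon)(1+2\varepsilon-R)$. Hence, for every $\varepsilon\le1$,
$$17\varepsilon\le P\le17,\qquad Q\ge7(1+R).\tag{4}$$
In particular $P,Q>0$, and **$H$ is concave in $x$** when the other variables are fixed.

For $p\ge q\ge0$ with $p>0$, AM–GM gives
$$17q-10p+\frac{14(p-q)^2}{p+q}=3.5(p+q)+\frac{14(p-q)^2}{p+q}-13.5(p-q)\ge0.\tag{5}$$

**Two boundary inequalities.** Suppose that $x=z+1$ and $y=z+r$, where $z,r\ge0$ and $v=2z+r>0$. Then $s=(1-r)/(v+1)$ and $t=r/v$. We claim that
$$E_1:=7z-10+17s+7(1+r)t\ge0,\tag{6}$$
and, if $r\le1$, that
$$E_2:=7z-10+17s+\tfrac72(1+3r)\bigl[(2-r)t-rs\bigr]\ge0.\tag{7}$$
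Expanding gives
$$
\begin{aligned}
2v(v+1)E_1&=z\,(56z^2-52z+28-50r+42r^2)+14r(2z-1)^2+r(14-26r+14r^2),\\
2v(v+1)E_2&=z\,(56z^2-52z+28-64r+56r^2)+14r(2z-1)^2+r(14-12r).
\end{aligned}
$$
We have $56z^2-52z>-13$, $42r^2-50r>-15$ and $14-26r+14r^2>0$. This proves (6).

In the second identity, the last two terms sum to at least $r(14-12r)\bigl((2z-1)^2+1\bigr)\ge r(14-12r)z$. So the right side is at least $z(56z^2-52z+28-50r+44r^2)\ge0$. This proves (7).

We now distinguish four cases by the position of $y$ relative to $x$ and $z$.

**Case I ($y\ge x$ and $y\ge z$).** Put $r=y-z\le R$. Since $s\le0\le t$, (4) gives
$$H\ge H_1:=17z-10x+17s+7(1+r)t.$$
The function $H_1$ is concave in $x$, and $\max\{0,1-z\}\le x\le\min\{y,z+1\}$. We check the possible endpoints.

- At $x=z+1$, use (6).
- The endpoint $x=y$ occurs only if $r\le1$. Then $7(1+r)t\ge14r^2/(y+z)$, and (5) applies.
- The endpoint $x=0$ occurs only if $z\ge1$. Then $H_1\ge17z-17\ge0$.
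- At $x=1-z$, we have $s=\frac{2x}{1+r}-1$ and $t=\frac r{2+r-2x}\ge\frac{8xr}{(2+r)^2}$. Hence
$$H_1\ge x\left[\frac{34}{1+r}+\frac{56r(1+r)}{(2+r)^2}-27\right]=x\,\frac{28-24r+11r^2+29r^3}{(1+r)(2+r)^2}\ge0.$$

**Case II ($z\le y\le x$).** Put $r=y-z\le\min\{R,1\}$. Here $s,t\ge0$ and $y\le x\le\min\{z+1,y+\varepsilon\}$. By concavity, it again suffices to check the endpoints. At $x=y$ we have $H\ge H_1\ge0$, as in Case I.

Suppose that $x=z+1\le y+\varepsilon$, so that $\varepsilon\in[1-r,1]$. As a function of $\varepsilon$, $B$ is affine and nondecreasing. At $\varepsilon=1-r$ it equals $(2-r)t-rs\ge0$. So $B\ge0$, and $R\ge r$ gives
$$H\ge7z-10+17s+\tfrac72(3+r-2\varepsilon)B.$$
The right side is concave in $\varepsilon$. It equals $E_1$ at $\varepsilon=1$ and $E_2$ at $\varepsilon=1-r$, so it is nonnegative.

Suppose instead that $x=y+\varepsilon<z+1$, and put $u=x-z=\varepsilon+r<1$. Since $H$ is affine in $w$, it suffices to check the two ends of (3).

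At $w=14$, we have $P=3+14\varepsilon$ and $Q=P+11$. Also $s+t\ge\frac{s+t}{1+st}=\frac u{x+z}$ and $t\ge\frac r{x+z}$. Therefore
$$(x+z)(Ps+Qt)\ge(3+14\varepsilon)u+11r=14u^2+3u(1-r)+11r(1-u)\ge14u^2,$$
and (5) applies.

At $w=14-10.5\varepsilon$, we have $P=3+24.5\varepsilon-10.5\varepsilon^2$ and $Q=14+3.5\varepsilon-10.5\varepsilon^2$. Apply (7) to the triple $(x,y,z)/u$ and multiply by $u$. This gives
$$17z-10x+\left(3u+24.5\varepsilon-\frac{10.5\varepsilon^2}u\right)s+\left(14u+3.5\varepsilon-\frac{10.5\varepsilon^2}u\right)t\ge0.$$
Since $u<1$, the two coefficients are at most $P$ and $Q$. So $H\ge0$.

**Case III ($x\le y\le z$).** Since $x+z\ge1$, we have $s\ge g(x,z)\ge x-z$. Hence
$$17z-10x+17s\ge7x\ge0.\tag{8}$$
This settles the case $B\ge0$. If $B<0$, then $R\le y+z$ gives
$$H\ge H_2:=17z-10x+17s+\tfrac72(3+y+z-2\varepsilon)B.$$

Regard $H_2$ as a function of $z$ on $z\ge z_0:=\max\{y,1-x\}$. On this range $y+z\ge1$ and $2y\le y+z$, so $\partial t/\partial z=-2y/(y+z)^2\ge-1$. Moreover,
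$$(3+y+z-2\varepsilon)B=(1+\varepsilon)\bigl[(3-2\varepsilon)t+y-z\bigr]-(1-\varepsilon)s\,(3+y+z-2\varepsilon).$$
As $s\le0$, it follows that
$$\frac{\partial H_2}{\partial z}\ge17-\tfrac72(1+\varepsilon)(4-2\varepsilon)\ge17-15.75>0.$$
So it suffices to check $z=z_0$. If $z_0=y$, then $t=0$ and $B\ge0$ there, and (8) applies.

Otherwise $z=1-x$ and $v:=x+y<1$. Put $q=-s\in[0,1]$. Since $L\le v<1$, we have $\varepsilon=L$, and hence $qv=y-x\le\varepsilon\le v$. Substitution gives $y+z=1+qv$ and
$$17z-10x+17s=(1-q)(17-13.5v).$$
Using $\varepsilon\le v$, we also obtain
$$-B=\frac{(1+\varepsilon)(1-v)}{1+qv}-(1-\varepsilon)q\le(1-v)\left[\frac{1+\varepsilon}{1+q\varepsilon}-q\right]\le(1-v)(1-q)(1+\varepsilon).$$
Finally, $0<3+y+z-2\varepsilon\le4-\varepsilon$ and $(4-\varepsilon)(1+\varepsilon)\le4+3v$. Therefore
$$H_2\ge(1-q)\left[17-13.5v-\tfrac72(4+3v)(1-v)\right]=(1-q)(3-10v+10.5v^2)\ge0.$$

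**Case IV ($y\le x$ and $y\le z$).** Put $u=x-y$ and $h=y+z\ge R$. First suppose that $u\le\varepsilon$. Define
$$\sigma=u+h=x+z\ge1,\qquad j=\frac u\sigma,\qquad k=\frac h\sigma=1-j,\qquad\eta=\frac{2y}h\in[0,1].$$
Then $t=\eta-1$ and $s=j/(j+k\eta)$. We claim that
$$s\ge(1-\eta)(1-k^3)+\eta j\left(1-\tfrac k4\right).\tag{9}$$
Both sides vanish if $j=0$. If $j>0$, then for every real $\xi$,
$$s\ge2\xi-\frac{\xi^2}s=(1-\eta)(2\xi-\xi^2)+\eta\left(2\xi-\frac{\xi^2}j\right).$$
Take $\xi=1-k^{3/2}$. Then $2\xi-\xi^2=1-k^3$, and
$$2\xi-\frac{\xi^2}j=j\left(1-\frac{k^2}{(1+\sqrt k)^2}\right)\ge j\left(1-\tfrac k4\right).$$
This proves (9).

Since $17z-10x=17h-10u-13.5h\eta$, inequality (9) gives $H\ge\eta K_1+(1-\eta)K_0$, where
$$K_1=3.5h-10u+Pj\left(1-\tfrac k4\right),\qquad K_0=17h-10u-Q+P(1-k^3).$$

By (4), $P\ge17u=17\sigma j$. Using $j^3\ge j^2-j/4$, we get
$$K_1/\sigma\ge3.5-13.5j+12.75j^2+4.25j^3\ge3.5-14.5625j+17j^2>0.$$

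For $K_0$, the bounds $R\le h$ and $u\le\varepsilon$ give
$$P-Q=14\varepsilon-7R-4\ge14u-7h-4,$$
$$Q\le\tfrac72(1+\varepsilon)(4-2\varepsilon)+7\max\{h-1,0\}\le16+7k(\sigma-1).$$
Hence
$$
\begin{aligned}
K_0&=(1-k^3)(17h-10u+P-Q)+k^3(17h-10u-Q)\\
&\ge(1-k^3)\bigl(\sigma(4+6k)-4\bigr)+k^3\bigl(\sigma(27k-10)-16-7k(\sigma-1)\bigr)\\
&=k\,(6-26k^2+21k^3)+(\sigma-1)\bigl(4+6k-14k^3(1-k)\bigr).
\end{aligned}
$$
The first term is nonnegative because $6+10.5k^3+10.5k^3\ge3\sqrt[3]{661.5}\,k^2\ge26k^2$. The second is nonnegative because $k^3(1-k)\le1/4$. So $H\ge0$ when $u\le\varepsilon$.

It remains to consider $u>\varepsilon$. Since $u\le L$, we then have $\varepsilon=1$ and $y+1<x\le z+1$. By concavity, we check the two endpoints. At $x=y+1$ the preceding argument applies, since it used only (4), $y\le z$, $0\le u\le\varepsilon$, $x+z\ge1$ and $R\le h$. At $x=z+1$ we have $P=17$, $Q\le7(1+h)$ and $t\le0$, so
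$$H\ge7z-10+17\left(1-\frac{2y}{h+1}\right)-7(1+h)\left(1-\frac{2y}h\right)=y\,\frac{7h^2-13h+14}{h(h+1)}\ge0.$$
This completes the proof. ∎

## 5 Expected Distortion

We now run Copeland on the votes actually cast. Within each contest, voters decide independently. Decisions in different contests may be correlated arbitrarily.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for $\beta=1$ and $n\ge C\ln m$, the expected distortion of Copeland is at most*
$$1.7+C\sqrt{\frac{\ln(mn)}n}.$$

Concentration of the margins is not enough on its own, because an unlikely winner can have arbitrarily large cost. We combine it with a tail bound.

*Proof.* Write $a\to b$ if $a$ receives at least as many votes as $b$ in their contest. By the argument of Observation 2.2, the winner reaches the optimal candidate $o$ along at most two such edges. Let $D$ be the winner's distortion and put $\delta=\sqrt{\ln(mn)/n}$. For large enough $C$, we have $\delta\le1/10$.

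*Typical outcomes.* Each voter's net vote in a contest lies in an interval of length 1. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ every edge $a\to b$ has $M(b,a)\le\delta$. Assume this event.

If $c\to o$, then Lemma 3.4 and $d(c,o)\le\mathbf{sc}(c)+\mathbf{sc}(o)$ give
$$D(c)\le\frac{1.523(1+\delta)}{1-1.523\delta}.$$
This is $1.523+O(\delta)$. It is also at most 2, so $d(c,o)\le3\,\mathbf{sc}(o)$.

If $a\to c\to o$, then (2) and $P+Q\le38+7R$ give
$$10\,\mathbf{sc}(a)\le17\,\mathbf{sc}(o)+\delta\bigl(38\,d(a,o)+7\,d(c,o)\bigr).$$
Hence $D(a)\le(17+59\delta)/(10-38\delta)$. So $D\le1.7+O(\delta)$ on this event.

*The tail.* Suppose that $\mathbf{sc}(a)\ge K\,\mathbf{sc}(b)$ with $K\ge100$. Then $d(a,b)\ge(K-1)\mathbf{sc}(b)$. By (1), voter $i$ fails to vote for $b$ against $a$ with probability at most $2d_{i,b}/d(a,b)$. The expected number of such voters is therefore at most $2n/(K-1)$.

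The event $a\to b$ requires at least $n/2$ of them. By the Chernoff bound, its probability is at most
$$\left(\frac{4e}{K-1}\right)^{n/2}\le\left(\frac{11}K\right)^{n/2}.$$

If $D\ge\tau$, then one of the at most two edges from the winner to $o$ has cost ratio at least $\sqrt\tau$. So for $\tau\ge\tau_0:=11^4$,
$$\Pr[D\ge\tau]\le m^2\bigl(11/\sqrt\tau\bigr)^{n/2}\le m^2\tau^{-n/8}.$$
Combining the two parts,
$$\mathbb E[D]\le1.7+O(\delta)+\frac{\tau_0}{n^2}+\int_{\tau_0}^\infty m^2\tau^{-n/8}\,d\tau.$$
For $n\ge C\ln m$ with $C$ large, the last two terms are $O(1/n)$. ∎

## 6 Future Directions

Under Kirchgässner's model, allowing any number of candidates raises the achievable deterministic distortion from about 1.522 to at most 1.7. Several exact values remain open.

- The largest possible strength of a cycle lies between $1/35$ and $1/7$. Our upper bound uses the triangle inequality only for candidates that are adjacent on the cycle, so the other pairs may give an improvement.
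- The best distortion of a deterministic rule based on margins lies between 1.527 and 1.7. By Theorem 4.4, margins alone cannot attain $D^*$ deterministically. Elections with abstention also reveal turnout. Can a rule that uses turnout attain $D^*$ for every number of candidates?

Our model consists of pairwise contests, so it does not cover Plurality, $k$-approval or Veto. Analyzing these rules requires a model of how a voter decides whether to participate when she faces the whole field at once.
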